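\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Safe adaptive NMPC within $\pi/2$ of the optimal cost for small zonotopic disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For constrained nonlinear systems with unknown parameters, the ellipsoidal tube controller of Buerger and Cannon has an average cost bound that does not vanish with the disturbance. We propose a dual-mode controller that solves their cone program once, applies finitely many safe test pulses, and then takes one projected subgradient step per sample. Under the original assumptions it satisfies the constraints with a smaller cost bound. If the Jacobians are Lipschitz and the disturbance set is a sufficiently small centred zonotope, its cost over the first $T$ steps is at most $(\pi/2+\delta)TJ^\star+C$. Here $J^\star$ is the worst-case average cost of the best causal nonlinear controller that knows the parameters. The constant $C$, the work per step and the reciprocal of the disturbance threshold are polynomial in $1/\delta$ and in the size and conditioning of the problem. The factor $\pi/2$ is the best possible for affine control laws and, unless $\mathrm{P}=\mathrm{NP}$, for bounds computable in polynomial time. For larger disturbances, any constant factor can require an exponentially long transient.
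\end{abstract}

\section{Introduction}
Tube-based Model Predictive Control (MPC) keeps an uncertain system within its constraints by optimizing over sets that contain every possible future state~\cite{Kou16}. Performance bounds are usually derived from the same sets, and they inherit their conservatism.

Online learning is a natural remedy. Robust adaptive MPC gives a finite $\ell_2$ gain for linear~\cite{Lor19} and nonlinear~\cite{Koh21} systems, and recent adaptive nonlinear MPC (NMPC) schemes bound the cost in terms of the disturbance energy~\cite{Deg24,Koh26}. Buerger and Cannon~\cite{Bue25} use ellipsoidal tubes to reduce the online problem to a Second Order Cone Program (SOCP), and they prove that the average cost is at most a constant $\bar\sigma^2$. Their later paper~\cite{Bue26} keeps this bound and adds input-to-state practical stability. These bounds are not compared with the least cost achievable under persistent disturbances. For $\bar\sigma^2$ the gap is unbounded, since it contains terms that depend on the initial model uncertainty and remain when the disturbance is removed.

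Other lines of work do compare with a known plant. Sokolov~\cite{Sok18} matches known-plant performance for classes of linear systems with linear or linear-fractional performance indices. Consistent model chasing~\cite{Ho21} bounds the number of violations of a specification, given a robust design for each model. Online control~\cite{Aga19,Sim20,Che21} is computationally efficient, but it concerns linear plants and competes with linear controllers. Affine policies are optimal in some scalar min-max problems~\cite{Ber10}.

This paper shows that convex methods can come within a universal factor of the best \emph{nonlinear} controller for the \emph{true} plant. Under the assumptions of~\cite{Bue25}, Theorem~\ref{thm:safe} replaces $\bar\sigma^2$ by the smaller constant $\sigma^2$ of the terminal design. Switching to the terminal feedback, as in~\cite{Mic93}, would also achieve this; the theorem shows that adaptation does not lose it. The main result is Theorem~\ref{thm:main}. For Lipschitz Jacobians and small zonotopic disturbances, the same algorithm is within $\pi/2+\delta$ of optimal, up to an additive constant of polynomial size. Neither controllability nor persistent excitation is assumed. Theorem~\ref{thm:sharp} shows that $\pi/2$ is sharp in two senses and that a limit on the disturbance size is needed.

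The control parametrization and its update come from~\cite{Aga19,Sim20,Zin03}. Pulses that dominate the disturbance are used in~\cite{Che21}, and our penalty on departures from a baseline is in the spirit of~\cite{Gha16}. The lower bound on the optimal cost extends the Gaussian rounding argument for static quadratic forms~\cite{Rie74,Nes98} to causal feedback and nonlinear dynamics. The matching example uses the Boolean cube as in~\cite{Bri17}, together with a multiscale prediction game. We are not aware of an earlier determination of the worst-case loss of affine feedback in this problem.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. We write $\mathbb N_q=\{1,\ldots,q\}$, $e_i$ for a coordinate vector, $\co$ for the convex hull and $\E$ for expectation. Controllers are causal and deterministic.

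\section{Problem statement}
As in~\cite{Bue25}, the plant is
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t,\theta)+w_t,\qquad f=f_0+\textstyle\sum_{i=1}^{n_\theta}\theta_if_i ,
\end{equation}
with measured state $x_t\in\mathbb R^{n_x}$, input $u_t\in\mathbb R^{n_u}$, unknown $\theta\in\Theta_0$, disturbances $w_t\in\mathcal W$ and constraints $(x_t,u_t)\in\mathcal X\times\mathcal U$. All four sets are bounded polytopes. Each $f_i$ is differentiable, Lipschitz and zero at the origin. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, as the terminal design of~\cite{Bue25} requires. We write $\ell_t=\ell(x_t,u_t)$.

Let $\hat{\mathcal X},\hat{\mathcal U}$ be polytopes which, like $\mathcal X,\mathcal U$, contain the origin in their interiors. On $\hat{\mathcal X}\times\hat{\mathcal U}\times\Theta_0$ let
\[
[\nabla_xf\ \ \nabla_uf]\in\co\{[\hat A^{(j)}\ \ \hat B^{(j)}]\}.
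\]
The offline semidefinite program of~\cite{Bue25} gives $V\succ0$, $K$ and $\sigma$ such that, for all $x$, $j$ and $w\in\mathcal W$,
\begin{equation}\label{eq:term}
\|x\|_{\hat Q}^2+\|\hat\Phi^{(j)}x+w\|_V^2\le\|x\|_V^2+\sigma^2 ,
\end{equation}
where $\hat Q=Q+K^\top RK$ and $\hat\Phi^{(j)}=\hat A^{(j)}+\hat B^{(j)}K$. Let $\hat\lambda\in[0,1)$ be the least number with $V-\hat Q\preceq\hat\lambda V$, and put $\lambda=\hat\lambda^{1/2}$, $\gamma^2=1/(1-\lambda)$. Let $\hat\rho$ be the largest radius such that $\|x\|_V\le\hat\rho$ implies $x\in\mathcal X\cap\hat{\mathcal X}$ and $Kx\in\mathcal U\cap\hat{\mathcal U}$. Inputs are written $u=Kx+v$, and $f_K(x,v,\theta)$, $\ell_K(x,v)$ denote $f$, $\ell$ in these variables.

\begin{assumption}\label{as:base}
We have $0<\sigma^2<(1-\hat\lambda)\hat\rho^2$. A known sequence $v_0,\ldots,v_{N-1}$ satisfies the constraints from $x_0$ and gives $\|x_N\|_V\le\hat\rho$, for all parameters and disturbances.
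\end{assumption}

Any feasible point of the SOCP of~\cite{Bue25} at $t=0$ supplies such a sequence. The upper bound on $\sigma$ is the condition for constructing the terminal set in~\cite[Remark~2]{Bue25}. (If $\sigma=0$, then $u=Kx$ already has zero average cost.) The guarantee in Theorem~2 of both~\cite{Bue25} and~\cite{Bue26} is
\begin{equation}\label{eq:old}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell_t\le\bar\sigma^2,\quad
\bar\sigma=\gamma\sigma+\gamma\hat\rho(d_{\hat\Phi}+d_\Theta L),
\end{equation}
where $d_{\hat\Phi}$, $d_\Theta$ are the diameters of $\{\hat\Phi^{(j)}\}$, $\Theta_0$ and $L$ is a Lipschitz constant of the basis functions. We measure performance against the following benchmark.

\begin{definition}
$J^\star(\theta)$ is the infimum of
\[
\sup_{w_0,w_1,\ldots\in\mathcal W}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\ell_t
\]
over all initial states and all controllers that robustly satisfy the constraints for this single value of $\theta$.
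\end{definition}

From now on we choose coordinates in which $V=I$ and $R=I$. The comparison with $J^\star$ uses two further assumptions. The first holds if the Jacobians are Lipschitz, and both hold for the examples of~\cite{Bue25}.

\begin{assumption}\label{as:smooth}
For a known $L_1$, on the constraint set and for all $\theta\in\Theta_0$,
\[
\|\nabla f_K(x,v,\theta)-\nabla f_K(0,0,\theta)\|\le L_1(\|x\|+\|v\|).
\]
\end{assumption}

\begin{assumption}\label{as:zono}
$\mathcal W=\{B_w\xi:\xi\in\mathbb R^{n_w},\ \|\xi\|_\infty\le1\}$, where $B_w\neq0$ may have any rank.
\end{assumption}

Let $b=\max_j\|\hat B^{(j)}\|$ and $\bar w=\max_{w\in\mathcal W}\|w\|\le\sigma$. Let $\rho_u$ be the radius of the largest centred ball in $\mathcal U\cap\hat{\mathcal U}$. Size and conditioning are summarized by a number $\kappa\ge2$ that bounds
\[
n_x,\ n_u,\ n_w,\ N,\ \gamma,\ b,\ L_1,\ \|Q^{-1}\|,\ 1/\hat\rho,\ 1/\rho_u,\ \sigma/\bar w
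\]
and $\max_{\mathcal X\times\mathcal U}(\|x\|+\|u\|)$, with $n_w$ omitted if Assumption~\ref{as:zono} is not made. The list does not include $n_\theta$. Scaling $\mathcal W$ scales $\sigma$ in proportion and leaves $\kappa$ unchanged.

\section{Linearization error bounds in the terminal set}
Assumption~\ref{as:base} holds throughout. Scaling $x$ in~\eqref{eq:term} gives $\|x\|_{\hat Q}^2+\|\hat\Phi^{(j)}x\|^2\le\|x\|^2$. Hence $\|\hat\Phi^{(j)}\|\le\lambda$, $\hat Q\preceq I$ and $\|K\|\le1$. The norm $\ell_K(x,v)^{1/2}$ is therefore at most $\|x\|+\|v\|$, and convexity gives
\begin{multline}\label{eq:conv}
\ell_K(x,v)\le\ell_K(x',v')\\+2\ell_K(x,v)^{1/2}(\|x-x'\|+\|v-v'\|).
\end{multline}

Define the radii
\[
r=\sigma/(1-\hat\lambda)^{1/2},\quad \rho=(r+\hat\rho)/2,\quad\beta=\min\{2r,\rho\},
\]
so that $r<\beta\le2\gamma\sigma$. If $\|x_t\|\le\hat\rho$ and $v_t=0$, then $x_{t+1}=\Phi'x_t+w_t$ for some $\Phi'\in\co\{\hat\Phi^{(j)}\}$. So~\eqref{eq:term} yields
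\begin{equation}\label{eq:diss}
\begin{aligned}
\ell_t&\le\|x_t\|^2-\|x_{t+1}\|^2+\sigma^2,\\
\|x_{t+1}\|^2-r^2&\le\hat\lambda(\|x_t\|^2-r^2).
\end{aligned}
\end{equation}
In particular $J^\star\le\sigma^2$. Let $N_0\ge1$ be the least integer with $\hat\lambda^{N_0}\hat\rho^2\le\beta^2-r^2$. Then $N_0$ steps with $v=0$ bring the state from the ball of radius $\hat\rho$ into the invariant ball of radius $\beta$.

Let $\bar v>0$ be the largest number satisfying
\begin{equation}\label{eq:vbar}
\bar v\le(1-\rho/\hat\rho)\rho_u,\qquad(\hat\lambda\rho^2+\sigma^2)^{1/2}+b\bar v\le\rho .
\end{equation}
If $\sigma\le1/(4\kappa^3)$, then $\beta=2r$ and $\bar v\ge1/(4\kappa^4)$. The unknown linearization and its impulse response are denoted
\[
[\Phi\ \ B]=\nabla f_K(0,0,\theta),\qquad G_k=\Phi^{k-1}B .
\]

\begin{lemma}\label{lem:inc}
Let $\|x_0\|\le\beta$ and $\|v_t\|\le a\le\bar v$ for all $t$. Let $x^0_t$ be the trajectory with $v=0$ and the same initial state and disturbances. Then the constraints hold, $\|x_t\|\le\rho$, $\|x^0_t\|\le\beta$, and
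\[
x_t-x^0_t=\sum_{k=1}^tG_{t,k}v_{t-k},\qquad\|G_{t,k}\|\le b\lambda^{k-1}.
\]
Under Assumption~\ref{as:smooth}, $\|G_{t,k}-G_k\|\le k\nu$, where $\nu=(1+b)L_1s$ and $s=\beta+(1+b\gamma^2)a$.
\end{lemma}
\begin{proof}
If $\|x\|\le\rho$ and $\|v\|\le\bar v$, the first inequality in~\eqref{eq:vbar} and convexity give $Kx+v\in\mathcal U\cap\hat{\mathcal U}$. The second, with~\eqref{eq:diss}, keeps the successor in the ball of radius $\rho$. Averaging the Jacobian over the segment from $(x_t^0,0)$ to $(x_t,v_t)$ gives
\[
x_{t+1}-x^0_{t+1}=\Phi_t(x_t-x^0_t)+B_tv_t
\]
with $\|\Phi_t\|\le\lambda$, $\|B_t\|\le b$. Set $G_{t,k}=\Phi_{t-1}\cdots\Phi_{t-k+1}B_{t-k}$. It follows that $\|x\|+\|v\|\le s$ on each segment. Under Assumption~\ref{as:smooth}, $\Phi_t$ and $B_t$ are thus within $L_1s$ of $\Phi$ and $B$. Replacing the $k$ factors one at a time gives the last bound.
\end{proof}

We estimate $G_1,\ldots,G_h$ with one pulse per input. From a state with $\|x\|\le\beta$, apply $v=ae_i$ once and then $v=0$. The $i$th column of $\hat G_k$ is the state $k$ steps after the pulse, divided by $a$. Put $\hat G_k=0$ for $k>h$.

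\begin{lemma}\label{lem:eta}
For every trajectory as in Lemma~\ref{lem:inc}, both $\|G_{t,k}-\hat G_k\|$ and $\|G_k-\hat G_k\|$ are at most $\eta_k=\|\hat G_k\|+b\lambda^{k-1}$. Under Assumption~\ref{as:smooth} this remains true if, for $k\le h$, we take instead
\begin{equation}\label{eq:eta}
\eta_k=n_u^{1/2}(\beta/a+2k\nu).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is the triangle inequality. Lemma~\ref{lem:inc}, applied to the $i$th pulse, gives $\|(\hat G_k-G_k)e_i\|\le\beta/a+k\nu$. Combine the columns and add $\|G_{t,k}-G_k\|\le k\nu$.
\end{proof}

We use~\eqref{eq:eta} whenever Assumption~\ref{as:smooth} is made, and write $\eta=\sum_{k\ge1}\eta_k$.

\section{Adaptive control law}\label{sec:law}
The controller is given in Algorithm~\ref{alg:main}. In this section time is counted from the start of its final loop, and all signals are zero at negative times.

Subtracting the estimated effect of past perturbations from the state gives
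\begin{equation}\label{eq:y}
y_t=x_t-\sum_{k=1}^h\hat G_kv_{t-k}.
\end{equation}
By Lemmas~\ref{lem:inc} and~\ref{lem:eta}, the unobserved trajectory $x^0_t$ lies in an ellipsoidal tube centred on $y_t$:
\begin{equation}\label{eq:tube}
\|y_t-x_t^0\|\le\sum_{k\ge1}\eta_k\|v_{t-k}\| .
\end{equation}
Let $\bar y_t$ be the projection of $y_t$ onto the ball of radius $\beta$, and define the stacked vector
\begin{equation}\label{eq:psi}
\psi_t=(\bar y_t,\ldots,\bar y_{t-h+1})/(h^{1/2}\beta),\qquad\|\psi_t\|\le1 .
\end{equation}
We apply $v_t=M_t\psi_t$ with $M_t\in\mathcal M=\{M:\|M\|_{\mathrm F}\le m\}$, where $m\le a$. Put
\[
\bar G=1+\sum_k\|\hat G_k\|,\quad Z=\beta+(\bar G+\eta)m,\quad\Lambda=2Z(\bar G+\eta).
\]
The gain is updated using the convex loss
\begin{align*}
c_t(M)&=\ell_K(\hat x_t(M),M\psi_t)+2Z\eta\|M\|_{\mathrm F},\\
\hat x_t(M)&=y_t+\textstyle\sum_{k=1}^h\hat G_kM\psi_{t-k}.
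\end{align*}
The second term of $c_t$ pays for the width of the tube~\eqref{eq:tube}.

\begin{algorithm}[t]
\caption{Dual-mode adaptive NMPC}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Memory $h\ge1$ and amplitudes $0<m\le a\le\bar v$
\STATE Apply the $N$-step tube solution of Assumption~\ref{as:base}
\FOR{$i=1,\ldots,n_u$}
\STATE Apply $v=0$ for $N_0$ steps, $v=ae_i$ for one step, and $v=0$ for $h-1$ steps; record $\hat G_1e_i,\ldots,\hat G_he_i$
\ENDFOR
\STATE Apply $v=0$ for $N_0$ steps; set $t\gets0$, $M_0\gets0$
\LOOP
\STATE Compute $\psi_t$ from \eqref{eq:y}, \eqref{eq:psi}; apply $u_t=Kx_t+M_t\psi_t$
\STATE Choose $\Gamma_t\in\partial c_t(M_t)$; set $\alpha_t\gets m/(\Lambda\sqrt{t+1})$
\STATE Let $M_{t+1}$ be the projection of $M_t-\alpha_t\Gamma_t$ onto $\mathcal M$; set $t\gets t+1$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:regret}
For all $M\in\mathcal M$ and $T\ge1$,
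\[
\sum_{t<T}\bigl(\ell_t+2Z\eta\|M_t\|_{\mathrm F}\bigr)\le\sum_{t<T}c_t(M)+5h\Lambda m\sqrt T .
\]
\end{lemma}
\begin{proof}
From~\eqref{eq:tube}, $\|y_t\|\le\beta+\eta m$. So $\ell_t$ and $\ell_K(\hat x_t(M),M\psi_t)$ are at most $Z^2$, and $\|\Gamma_t\|_{\mathrm F}\le\Lambda$. Convexity and the projection give
\begin{multline*}
2\alpha_t(c_t(M_t)-c_t(M))\\\le\|M_t-M\|_{\mathrm F}^2-\|M_{t+1}-M\|_{\mathrm F}^2+\alpha_t^2\Lambda^2 .
\end{multline*}
Dividing by $2\alpha_t$ and summing,
\[
\sum_{t<T}(c_t(M_t)-c_t(M))\le\frac{2m^2}{\alpha_{T-1}}+\frac{\Lambda^2}2\sum_{t<T}\alpha_t\le3\Lambda m\sqrt T .
\]
Next, $x_t-\hat x_t(M_t)=\sum_k\hat G_k(M_{t-k}-M_t)\psi_{t-k}$, and the step sizes give $\sum_{t<T}\|M_t-M_{t-k}\|_{\mathrm F}\le2km\sqrt T$. By~\eqref{eq:conv}, replacing $\hat x_t(M_t)$ by $x_t$ adds at most $4Z\bar Ghm\sqrt T\le2h\Lambda m\sqrt T$.
\end{proof}

We next compare the algorithm with linear feedback applied to the true linearization. Call a gain $F$ \emph{$\bar p$-stabilizing} if some $P$ with $0\preceq P\preceq\bar pI$ satisfies, for all $x$,
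\begin{equation}\label{eq:pstab}
\ell_K(x,Fx)+\|(\Phi+BF)x\|_P^2\le\|x\|_P^2 .
\end{equation}

\begin{lemma}\label{lem:compare}
Let Assumption~\ref{as:smooth} hold, $\bar p\ge1$ and $0<\epsilon\le1$. There is a number $C$, polynomial in $\kappa\bar p/\epsilon$, with the following property. If $\sigma\le1/C$, then $h\le C$, $a$ and $m$ can be chosen from the known data so that
\[
\sum_{t<T}\ell_t\le\sum_{t<T}\ell_K(\chi_t,F\chi_t)+\epsilon\sigma^2T+C
\]
for every $T$, every disturbance sequence and every $\bar p$-stabilizing $F$. Here $\chi_{t+1}=(\Phi+BF)\chi_t+w_t$ and $\chi_0=x_0$.
\end{lemma}
\begin{proof}
Let $z_{t+1}=\Phi z_t+w_t$ with $z_0=x_0$. Since $\Phi\in\co\{\hat\Phi^{(j)}\}$, we have $\|z_t\|\le\beta$. The difference $d_t=\chi_t-z_t$ satisfies
\[
d_{t+1}=\Phi d_t+BF\chi_t=(\Phi+BF)d_t+BFz_t .
\]
With $F_0=F$ and $F_j=F(\Phi+BF)^{j-1}BF$, this gives
\begin{equation}\label{eq:youla}
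\chi_t=z_t+\sum_{k\ge1}G_kF\chi_{t-k},\quad F\chi_t=\sum_{j\ge0}F_jz_{t-j}.
\end{equation}
From~\eqref{eq:pstab} we get $P\succeq Q\succeq I/\kappa$, $\|F\|\le1+\bar p^{1/2}$ and
\[
\|(\Phi+BF)^j\|^2\le\kappa\bar p\,(1-1/(\kappa\bar p))^j .
\]
So there is a $C_1$, polynomial in $\kappa\bar p$ and independent of $F$ and $\theta$, such that $\lambda\le e^{-1/C_1}$ and $\sum_{j\ge i}\|F_j\|_{\mathrm F}\le C_1e^{-i/C_1}$ for all $i\ge0$. Choose
\[
a=\sigma^{1/2},\quad m=C_1h^{1/2}\beta,\quad M=h^{1/2}\beta\,[F_0\ \cdots\ F_{h-1}],
\]
so that $M\in\mathcal M$. Suppose for now that $\sigma\le1$ and $m\le a\le\bar v$.

Let $\Delta=\sigma^{1/2}+e^{-h/C_1}$, and let $\lesssim$ hide a factor polynomial in $\kappa\bar ph$. Lemma~\ref{lem:eta} gives $\eta\lesssim\Delta$ and $\bar G\le1+b\gamma^2+\eta\lesssim1$. Hence $m,Z,\Lambda\lesssim\sigma$. Assumption~\ref{as:smooth} gives $\|x^0_t-z_t\|\le\gamma^2L_1\beta^2$, so by~\eqref{eq:tube},
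\[
\|\bar y_t-z_t\|\le\|y_t-z_t\|\le\eta m+\gamma^2L_1\beta^2\lesssim\Delta\sigma .
\]
As $M\psi_t=\sum_{j<h}F_j\bar y_{t-j}$, the second identity in~\eqref{eq:youla} yields $\|M\psi_t-F\chi_t\|\lesssim\Delta\sigma$. By the first,
\begin{multline*}
\hat x_t(M)-\chi_t=y_t-z_t+\sum_k(\hat G_k-G_k)M\psi_{t-k}\\+\sum_kG_k(M\psi_{t-k}-F\chi_{t-k}),
\end{multline*}
whose norm is also $\lesssim\Delta\sigma$. Using~\eqref{eq:conv} and $2Z\eta m\lesssim\Delta\sigma^2$, we obtain $c_t(M)-\ell_K(\chi_t,F\chi_t)\lesssim\Delta\sigma^2$. By Lemma~\ref{lem:regret}, the excess cost is at most $C_2\sigma^2(\Delta T+\sqrt T)$, with $C_2$ polynomial in $\kappa\bar ph$.

Take $h$ polynomial in $\kappa\bar p/\epsilon$ with $C_2e^{-h/C_1}\le\epsilon/4$. An inverse polynomial bound on $\sigma$ then ensures $C_2\sigma^{1/2}\le\epsilon/4$ and $m\le a\le1/(4\kappa^4)\le\bar v$. Finally $C_2\sqrt T\le\epsilon T/2+C_2^2/(2\epsilon)$.
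\end{proof}

\section{Bounds on the optimal cost}
Assumptions~\ref{as:smooth} and~\ref{as:zono} hold in this section. For $P,P^+\succ0$ and diagonal $D\succeq0$, consider the condition that, for all $x$ and $\xi$,
\begin{multline}\label{eq:hinf}
\ell_K(x,Fx)+\|(\Phi+BF)x+B_w\xi\|_{P^+}^2\\\le\|x\|_P^2+\|\xi\|_D^2 .
\end{multline}
With $S=P^{-1}$, $S^+=(P^+)^{-1}$ and $Y=FS$, Schur complements turn this into the Linear Matrix Inequality (LMI)
\begin{equation}\label{eq:lmi}
\setlength{\arraycolsep}{2pt}
\begin{bmatrix}
S&0&(\Phi S+BY)^\top&S&(KS+Y)^\top\\
\ast&D&B_w^\top&0&0\\
\ast&\ast&S^+&0&0\\
\ast&\ast&\ast&Q^{-1}&0\\
\ast&\ast&\ast&\ast&I
\end{bmatrix}\succeq0 .
\end{equation}
Its solutions $(S,S^+,Y,D)$ form a convex set, and increasing $S^+$ preserves feasibility.

\begin{definition}
$\sigma_\star^2(\theta)$ is the infimum of $\tr D$ subject to~\eqref{eq:lmi} with $S^+=S\succ0$.
\end{definition}

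This semidefinite program has polynomial size. Every solution has $P\succeq Q$, so setting $x=0$ in~\eqref{eq:hinf} shows that
\begin{equation}\label{eq:scale}
\bar w^2\le\kappa\sigma_\star^2,\qquad\sigma^2\le\kappa^3\sigma_\star^2 .
\end{equation}
Convexity of the square gives $\|\Phi x+w\|^2\le\lambda\|x\|^2+\gamma^2\|w\|^2$, and therefore
\[
\|x\|_{\hat Q}^2+2\gamma^2\|\Phi x+w\|^2\le(2\gamma^2-1)\|x\|^2+2\gamma^4\|w\|^2 .
\]
Since $\|B_w\|\le\bar w$, one solution of~\eqref{eq:lmi} is
\begin{equation}\label{eq:base}
S=\frac I{2\gamma^2-1},\ \ S^+=\frac I{2\gamma^2},\ \ Y=0,\ \ D=2\gamma^4\bar w^2I .
\end{equation}
It satisfies $S-S^+\succeq I/(4\gamma^4)$.

Fix a horizon $H$. A \emph{linear policy} $\mathcal N$ sets $v_t=\sum_{i<t}N_{t,i}\xi_i$ in the system $x_{t+1}=\Phi x_t+Bv_t+B_w\xi_t$, $x_0=0$. Its cost is the quadratic form
\[
\mathcal C(\mathcal N,\xi)=\sum_{t<H}\ell_K(x_t,v_t)+\|x_H\|_Q^2=\xi^\top W(\mathcal N)\xi .
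\]

\begin{lemma}\label{lem:gauss}
There is a centred Gaussian vector $g=(g_0,\ldots,g_{H-1})$, with entries of unit variance, such that $\E\,\mathcal C(\mathcal N,g)\ge(H-8\kappa^{11})\sigma_\star^2$ for every linear policy.
\end{lemma}
\begin{proof}
Let $\Sigma$ range over the positive semidefinite matrices with unit diagonal, a compact convex set. The function $\tr(\Sigma W(\mathcal N))$ is linear in $\Sigma$ and convex in $\mathcal N$. By the minimax theorem and semidefinite duality,
\begin{align*}
U&:=\max_\Sigma\inf_{\mathcal N}\tr(\Sigma W(\mathcal N))\\
&\phantom{:}=\inf_{\mathcal N}\min\{\tr\mathbf D:\mathbf D\succeq W(\mathcal N),\ \mathbf D\text{ diagonal}\}.
\end{align*}
Let $g$ have a maximizing $\Sigma$ as its covariance. It remains to bound $U$. For any $\zeta>0$ there are a policy $\mathcal N$ and diagonal $D_t$ with $\sum_t\tr D_t\le U+\zeta$ and
\begin{equation}\label{eq:strict}
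\mathcal C(\mathcal N,\xi)<\textstyle\sum_t\|\xi_t\|_{D_t}^2\quad\text{for all }\xi\ne0 .
\end{equation}

As in finite-horizon $H_\infty$ control~\cite{Bas95}, put $P_H=Q$ and
\begin{multline*}
\|x\|_{P_t}^2=\min_v\max_\xi\bigl\{\ell_K(x,v)-\|\xi\|_{D_t}^2\\+\|\Phi x+Bv+B_w\xi\|_{P_{t+1}}^2\bigr\}.
\end{multline*}
To see that this is well defined, suppose that $P_{t+1},\ldots,P_H$ are. Take $\xi_i=0$ for $i<t$ and any $\xi_t\ne0$, so that $x_{t+1}=B_w\xi_t$ under $\mathcal N$. Choose each later $\xi_i$ as the maximizer in the recursion. Then $\mathcal C(\mathcal N,\xi)-\sum_i\|\xi_i\|_{D_i}^2$ is at least $\|B_w\xi_t\|_{P_{t+1}}^2-\|\xi_t\|_{D_t}^2$. So~\eqref{eq:strict} implies $D_t\succ B_w^\top P_{t+1}B_w$. The inner maximum is therefore a finite quadratic form in $(x,v)$, and it is at least $\ell_K$. Hence $P_t\succeq Q$ exists and the minimizer is linear, $v=F_tx$.

With $S_t=P_t^{-1}$, each $(S_t,S_{t+1},F_tS_t,D_t)$ solves~\eqref{eq:lmi}. Form the weighted mean of these $H$ solutions, with weight $1$ each, and of~\eqref{eq:base}, with weight $4\gamma^4\kappa$. The weighted sum of $S^+-S$ is at most $S_H-S_0-\kappa I\preceq0$. We may thus increase $S^+$ to $S$ in the mean, which gives
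\[
H\sigma_\star^2\le U+\zeta+8\gamma^8\kappa n_w\bar w^2 .
\]
Use~\eqref{eq:scale} and let $\zeta\to0$.
\end{proof}

The next lemma transfers this bound to bounded disturbances, the nonlinear plant and arbitrary controllers. These controllers need not keep the state near the origin.

\begin{lemma}\label{lem:round}
For every integer $H>8\kappa^{11}$,
\[
\Bigl(1-\frac{8\kappa^{11}}H\Bigr)\sigma_\star^2\le\frac\pi2\bigl(1+12\kappa^4L_1H^{\frac14}\sigma^{\frac12}\bigr)^2J^\star .
\]
\end{lemma}
\begin{proof}
Take a controller that satisfies the constraints and has worst-case average cost $J$. Divide time into blocks of length $H$. In each block draw an independent copy of the vector $g$ of Lemma~\ref{lem:gauss} and apply $w_t=B_w\operatorname{sign}(g_t)\in\mathcal W$.

Consider block $i$, with time counted from its start. Let $\Pi$ be the orthogonal projection in $L^2$ onto the linear span of the entries of its $g$, applied componentwise. Uncorrelated jointly Gaussian variables are independent. So if $X$ is a function of earlier blocks and of certain entries of $g$, then $\Pi X$ is a linear combination of those entries. Consequently $\Pi x_0=0$, $\Pi v_t$ is linear in $g_0,\ldots,g_{t-1}$, and $\Pi\operatorname{sign}(g_t)=\sqrt{2/\pi}\,g_t$. With $\varrho_t=f_K(x_t,v_t,\theta)-\Phi x_t-Bv_t$, we obtain
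\begin{equation}\label{eq:proj}
\Pi x_{t+1}=\Phi\Pi x_t+B\Pi v_t+\sqrt{2/\pi}\,B_wg_t+\Pi\varrho_t .
\end{equation}

We have $\|x_t\|+\|v_t\|\le3(\kappa\ell_t)^{1/2}$ and $\ell_t\le\kappa^2$. Assumption~\ref{as:smooth} therefore gives
\[
\|\varrho_t\|\le9\kappa L_1\ell_t\le9\kappa^{3/2}L_1\ell_t^{3/4}.
\]
Since $\Pi\varrho_t$ is centred Gaussian, its $L^4$ norm is at most $3^{1/4}$ times its $L^2$ norm. H\"older's inequality, applied to $\E\|\Pi\varrho_t\|^2=\E\,\varrho_t^\top\Pi\varrho_t$, yields
\[
\|\Pi\varrho_t\|_{L^2}\le3^{1/4}\|\varrho_t\|_{L^{4/3}}\le12\kappa^{3/2}L_1(\E\ell_t)^{3/4}.
\]

Put $J_i=\E\sum_{t<H}\ell_t$ and $J_i'=\E\sum_{t<H}(\|x_{t+1}\|_Q^2+\|u_t\|^2)$. Measure a random trajectory by the norm
\[
\Bigl(\E\sum_{t<H}\ell_K(x_t,v_t)+\E\|x_H\|_Q^2\Bigr)^{1/2}.
\]
As $\Pi$ is a contraction and $\Pi x_0=0$, the trajectory $(\Pi x,\Pi v)$ has norm at most $(J_i')^{1/2}$. Since $\|\Phi\|\le\lambda$, deleting $\Pi\varrho_t$ from~\eqref{eq:proj} while keeping the inputs $\Pi v_t$ changes it by at most
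\[
\gamma^2\Bigl(\sum_{t<H}\|\Pi\varrho_t\|_{L^2}^2\Bigr)^{1/2}\le12\kappa^4L_1J_i^{3/4}.
\]
The resulting trajectory is the response of a linear policy to $\sqrt{2/\pi}\,g$. Lemma~\ref{lem:gauss} gives
\[
\Bigl(\frac2\pi(H-8\kappa^{11})\sigma_\star^2\Bigr)^{1/2}\le(J'_i)^{1/2}+12\kappa^4L_1J_i^{3/4}.
\]

The stage cost is bounded, so by Fatou's lemma the running means of $J_i$ have upper limit at most $HJ$. The same holds for $J'_i$, because $J_i'-J_i$ telescopes. Averaging over $i$ and using concavity, we may replace both $J_i$ and $J_i'$ by $HJ$. Finally let $J$ decrease to $J^\star\le\sigma^2$.
\end{proof}

\section{Constraint satisfaction and performance}
We now combine the upper and lower bounds. Time is counted from the start of Algorithm~\ref{alg:main}, and $t_0$ is the time at which its final loop begins.

\begin{theorem}\label{thm:safe}
Let Assumption~\ref{as:base} hold. For every $\theta\in\Theta_0$ and every disturbance sequence in $\mathcal W$, Algorithm~\ref{alg:main} gives $(x_t,u_t)\in\mathcal X\times\mathcal U$ for all $t$. If $\ell^0_t$ is the stage cost that $u=Kx$ would incur from $x_{t_0}$ under the same disturbances, then for all $T\ge1$,
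\begin{equation}\label{eq:dom}
\sum_{t=t_0}^{t_0+T-1}(\ell_t-\ell_t^0)\le5h\Lambda m\sqrt T .
\end{equation}
In particular,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell_t\le\sigma^2\le\bar\sigma^2/\gamma^2 .
\]
\end{theorem}
\begin{proof}
The constraints hold in the first $N$ steps by Assumption~\ref{as:base}, in the waiting periods by~\eqref{eq:diss}, and otherwise by Lemma~\ref{lem:inc}. With the clock of Section~\ref{sec:law}, \eqref{eq:conv} and~\eqref{eq:tube} give
\[
c_t(0)=\ell_K(y_t,0)\le\ell_K(x^0_t,0)+2Z\sum_{k\ge1}\eta_k\|M_{t-k}\|_{\mathrm F}.
\]
The last terms sum over $t<T$ to at most $2Z\eta\sum_{t<T}\|M_t\|_{\mathrm F}$. This cancels against the penalty in Lemma~\ref{lem:regret} with $M=0$, proving~\eqref{eq:dom}. The average bound follows by summing~\eqref{eq:diss} along $x^0$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds. Let Assumptions~\ref{as:base}--\ref{as:zono} hold, let $0<\delta\le1$ and $C=(\kappa/\delta)^c$, and suppose that $\sigma\le1/C$. Then $h$, $a$ and $m$ can be chosen without knowledge of $\theta$ so that Theorem~\ref{thm:safe} applies and
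\begin{equation}\label{eq:main}
\begin{aligned}
\sum_{t<T}\ell_t&\le(1+\delta/4)\,T\sigma_\star^2(\theta)+C\\
&\le(\pi/2+\delta)\,TJ^\star(\theta)+C
\end{aligned}
\end{equation}
for all $\theta\in\Theta_0$, all disturbances in $\mathcal W$ and all $T$. After the offline design and the initial SOCP, each time step needs at most $C$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $0<\epsilon\le1$. Take a solution of~\eqref{eq:lmi} with $S^+=S$ and $\tr D\le\sigma_\star^2+\epsilon\sigma^2$. Form its convex combination, with weights $1-\epsilon$ and $\epsilon$, with~\eqref{eq:base}, in which $S^+$ is first increased to $S$. The result satisfies~\eqref{eq:hinf} with $P^+=P\preceq\bar pI$, where $\bar p=2\gamma^2/\epsilon$, and
\[
\tr D\le\sigma_\star^2+\epsilon(1+2\gamma^4n_w)\sigma^2 .
\]
Its gain $F$ is $\bar p$-stabilizing. Summing~\eqref{eq:hinf} gives $\sum_{t<T}\ell_K(\chi_t,F\chi_t)\le T\tr D+\bar p\beta^2$. Take $\epsilon=\delta/(16\kappa^8)$. By~\eqref{eq:scale}, $\tr D+\epsilon\sigma^2\le(1+\delta/4)\sigma_\star^2$. Lemma~\ref{lem:compare} now gives the first inequality in~\eqref{eq:main} for the cost incurred from $t_0$ onwards.

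Before $t_0$, the initial tube and the pulses cost at most $(N+n_uh)\kappa^2$. By~\eqref{eq:diss}, each of the $n_u+1$ waiting periods costs at most $\hat\rho^2+N_0\sigma^2$. Since $\beta=2r$, we have $N_0\le1+2\gamma^2\ln(\hat\rho/\sigma)$, so $N_0\sigma^2\le3\kappa^3$. These terms are absorbed in $C$.

In Lemma~\ref{lem:round}, take $H$ to be a sufficiently large fixed multiple of $\lceil\kappa^{11}/\delta\rceil$. For large enough $c$ this gives $\sigma_\star^2\le\frac\pi2(1+\delta/4)J^\star$. The second inequality follows from $\frac\pi2(1+\delta/4)^2\le\frac\pi2+\delta$. Each pass through the loop takes $O(h^2n_xn_u)$ operations.
\end{proof}

\begin{remark}
As $\mathcal W$ is scaled to zero, $J^\star$ tends to zero, whereas $\bar\sigma$ in~\eqref{eq:old} tends to $\gamma\hat\rho(d_{\hat\Phi}+d_\Theta L)$. Even $\sigma^2$ is not within a universal factor of $J^\star$. Consider $x_{t+1}=\theta x_t+u_t+w_t$ with $|\theta|\le\alpha<1$, $|w_t|\le\epsilon$, $Q=R=1$ and inactive constraints. Every $K$ has $|\theta+K|\ge\alpha$ for some $\theta$, so a constant or alternating disturbance shows that $\sigma^2\ge\epsilon^2/(1-\alpha)^2$. The law $u=-\theta x$ gives $J^\star\le2\epsilon^2$.
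\end{remark}

\begin{remark}\label{rem:lin}
For a linear plant $L_1=0$, and Lemma~\ref{lem:round} gives $\sigma_\star^2\le\frac\pi2J^\star$ without the threshold on $\sigma$. When the constraints do not restrict it, static linear feedback is thus within $\pi/2$ of optimal for centred zonotopic disturbances.
\end{remark}

\section{Worst-case examples}
This section shows how far Theorem~\ref{thm:main} could be improved. We first construct a prediction game in which affine strategies lose a factor close to $\pi/2$.

Let $q=2^d\ge2$ and let $k\mapsto\bar k$ be a bijection from $\mathbb N_q$ to $\mathbb F_2^d$. Let $\mathsf H$ be the orthogonal matrix with entries $q^{-1/2}(-1)^{\bar k\cdot\bar j}$, and let $\mathcal H$ consist of its columns and their negatives. The zonotope
\[
\mathcal Z=\Bigl\{2^{-q}\sum_{\varepsilon\in\{\pm1\}^q}\xi_\varepsilon\mathsf H\varepsilon:\ |\xi_\varepsilon|\le1\Bigr\}
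\]
contains $\mathcal H$, as is seen by taking $\xi_\varepsilon=\pm\varepsilon_j$. A form of the Berry--Esseen theorem~\cite[Ch.~5]{ODo14} states that
\[
\E|y^\top\varepsilon|\le\sqrt{2/\pi}\,\|y\|+c_0\|y\|_\infty
\]
for independent uniform signs $\varepsilon$ and an absolute constant $c_0$. Comparing support functions, we obtain
\begin{equation}\label{eq:split}
\mathcal Z\subseteq\{\omega:\|\omega\|\le\sqrt{2/\pi}\}+c_0\co\mathcal H .
\end{equation}

Vectors $\omega_s\in\mathcal Z$, indexed by $s\in\mathbb N_q^q$, are revealed in lexicographic order. For $0\le k\le q$, let $s^{[k]}$ be the first index that shares its first $k$ coordinates with $s$. For $k\in\mathbb N_q$, the \emph{line} $p=p(s,k)$ consists of the $q$ indices that agree with $s$ outside coordinate $k$. There are $q^q$ lines. The \emph{deadline} of $p$ is $s^{[k-1]}$, and its target is
\[
z_p=q^{-1/2}\sum_{s'\in p}[\omega_{s'}]_k .
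\]
The player chooses $u_p$ using only the vectors that strictly precede the deadline of $p$. The loss is $\sum_p(z_p-u_p)^2$.

\begin{lemma}\label{lem:game}
(a) Under some distribution on sequences in $\mathcal Z$, each $z_p$ has zero mean and unit variance and is uncorrelated with all vectors preceding its deadline.

(b) Some strategy has loss at most $(\sqrt{2/\pi}+c_0\epsilon_q)^2q^q$ for every sequence in $\mathcal Z$, where $\epsilon_q^2=(2+4\ln(2q))/q$.
\end{lemma}
\begin{proof}
(a) Draw $r_j(i)\in\mathbb F_2^d$, for $i,j\in\mathbb N_q$, independently and uniformly, and set
\[
[\omega_s]_k=q^{-1/2}(-1)^{\sum_j(\bar k+\bar j)\cdot r_j(s_j)} .
\]
The exponent is affine in $\bar k$, so $\omega_s\in\mathcal H$. The term $j=k$ vanishes, so the entry is constant along $p=p(s,k)$ and equals $q^{-1/2}z_p$. The sign $z_p$ is a character that depends on exactly the variables $r_j(s_j)$ with $j\ne k$, and these identify $p$. Hence the $z_p$ are centred and orthonormal. No index in $p$ precedes its deadline, so every earlier entry is a multiple of some $z_{p'}$ with $p'\neq p$.

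(b) First take any distribution on sequences in $\mathcal H$, and let $u_p$ be the conditional mean of $z_p$ at its deadline. Write $\E_{s,k}$ for expectation conditional on the vectors preceding $s^{[k]}$. For a line $p$ in direction $k$,
\[
z_p-u_p=q^{-1/2}\sum_{s\in p}(X_{s,k}+Y_{s,k}),
\]
where
\[
X_{s,k}=[\omega_s-\E_{s,k}\omega_s]_k,\quad Y_{s,k}=[\E_{s,k}\omega_s-\E_{s,k-1}\omega_s]_k .
\]
If $s'$ precedes $s$ in $p$, then it precedes $s^{[k]}$. So the $X_{s,k}$ along $p$ are martingale differences, each with second moment at most $1/q$. Their contribution to $z_p-u_p$ has second moment at most $1/q$. By Cauchy--Schwarz, that of the $Y_{s,k}$ has second moment at most $\sum_{s\in p}\E Y_{s,k}^2$.

Let $I_{s,k}\in[0,\ln(2q)]$ be the conditional entropy of $\omega_s$ given the vectors preceding $s^{[k]}$. Pinsker's inequality gives $\E Y_{s,k}^2\le\frac2q(I_{s,k-1}-I_{s,k})$. Hence $\sum_k\E Y_{s,k}^2\le2\ln(2q)/q$ for each $s$. Summing over lines shows that the expected loss is at most $\epsilon_q^2q^q$.

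There are finitely many sequences in $\mathcal H$, and the loss is convex on the compact convex set of strategies with values in $[-1,1]$. By the minimax theorem, one strategy has loss at most $\epsilon_q^2q^q$ on all these sequences. To extend it to $\co\mathcal H$, represent the $\omega_s$ as means of independent $\mathcal H$-valued variables and play the expected action. This is causal, and Jensen's inequality preserves the bound.

Finally, use~\eqref{eq:split} to write $\omega_s=\omega_s'+c_0\omega_s''$, and play $c_0$ times the action for $\omega''$. By Cauchy--Schwarz, the squared targets of $\omega'$ sum to at most $\sum_s\|\omega'_s\|^2\le(2/\pi)q^q$. The triangle inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\delta<1/2$.

(i) There is a known linear plant satisfying Assumptions~\ref{as:base}--\ref{as:zono}, with $\sigma$ arbitrarily small for fixed $\kappa$, with the following property. Every controller that satisfies the constraints and is affine in $x_0,\ldots,x_t$, possibly with time-varying coefficients, has worst-case average cost at least $(\pi/2-\delta)J^\star$.

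(ii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a number in $[J^\star,(\pi/2-\delta)J^\star]$ for all known linear plants that satisfy the hypotheses of Theorem~\ref{thm:main}, with $\mathcal W$ specified by $B_w$.

(iii) For all $\mu\ge1$ and $n\ge1$ there is a linear plant satisfying Assumptions~\ref{as:base}--\ref{as:zono}, with $\kappa$ polynomial in $n$ and $\mu$, with the following property. For every controller that satisfies the constraints and every $T<\frac12e^{n/(2\mu^2)}$, some $\theta$ with $J^\star(\theta)\le3$ and some disturbances give $\sum_{t<T}\ell_t\ge\mu^2(T-2)$.
\end{theorem}
\begin{proof}
The examples are given before normalization, with $x_0=0$, $K=0$, $\hat{\mathcal X}=\mathcal X$ and $\hat{\mathcal U}=\mathcal U$.

(i) Use one input per line and one state block $x^s$ per index $s$, each block having one coordinate per line. Let $s^-$ be the predecessor of $s$, and let $\mathcal P_s$ be the set of lines with deadline $s$. Define
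\[
x^s_{t+1}=x_t^{s^-}+q^{-1/2}\sum_k[\omega_{s,t}]_k\,e_{p(s,k)}-\sum_{p\in\mathcal P_s}u_{p,t}e_p ,
\]
omitting the first term for the first index. The $\omega_{s,t}$ range freely over $\mathcal Z$, so $\mathcal W$ is a centred zonotope. A new game enters this chain at each time step, and the last block holds the errors $z_p-u_p$ of the game just completed. Give that block weight $1$, and give the other states and the inputs weight $\zeta>0$. The state matrix is nilpotent, so Assumption~\ref{as:base} holds for sufficiently large boxes $\mathcal X$ and $\mathcal U$.

Past disturbances can be recovered from the states, so a controller can follow Lemma~\ref{lem:game}(b) in every game. Its signals are bounded independently of $\zeta$. Hence
\[
J^\star\le(\sqrt{2/\pi}+c_0\epsilon_q)^2q^q+O(\zeta).
\]
Now draw the games independently as in Lemma~\ref{lem:game}(a). For an affine controller each $u_p$ is uncorrelated with $z_p$, so $\E\ell_t\ge q^q$ for all $t\ge q^q$. By Fatou's lemma, its worst-case average cost is at least $q^q$. Take $q$ large and then $\zeta$ small. Scaling $\mathcal W$ down multiplies both bounds by the same factor.

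(ii) Take $f=0$, $Q=V=I$, $R=I$ and unit cubes as constraint sets. Then $J^\star=\max_{\|\xi\|_\infty\le1}\|B_w\xi\|^2$. We may take $\sigma$ to be the sum of the absolute entries of $B_w$. Then $\kappa$ is polynomial in the dimensions, and scaling $B_w$ makes $\sigma$ as small as required. Bri\"et, Regev and Saket~\cite{Bri17} proved that this maximum is NP-hard to approximate within any constant factor smaller than $\pi/2$.

(iii) Let $Q=I$, $R=I$, $\mathcal W=[-1,1]^2$, $\mathcal U=\{u\in\mathbb R^n:\|u\|_\infty\le n^{-1/2}\}$, $\Theta_0=\mu\,\mathcal U$, and
\[
[x_{t+1}]_1=[w_t]_1,\quad[x_{t+1}]_2=\mu[x_t]_1-\theta^\top u_t+[w_t]_2 .
\]
Assumption~\ref{as:base} holds with $V=\operatorname{diag}(1+2\mu^2,1)$, $\sigma^2=3+2\mu^2$ and $\mathcal X=[-4\mu^2,4\mu^2]^2$. For a vertex $\theta$ of $\Theta_0$, the law $u=[x]_1\theta/\mu$ shows that $J^\star(\theta)\le3$.

Let $u_t$ be the controller's response to the states $x_0=0$, $x_1=(1,0)$ and $x_t=(1,\mu)$ for $t\ge2$. These states occur for $\theta=0$, so $u_t\in\mathcal U$. They are also generated up to time $T$ by any $\theta$ with $|\theta^\top u_t|\le1$ for all $t<T$, using $w_t=(1,\theta^\top u_t)$. For a uniformly random vertex, Hoeffding's inequality shows that each of these conditions fails with probability at most $2e^{-n/(2\mu^2)}$. So some vertex satisfies all of them.
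\end{proof}

Part (i) shows that the constant in Remark~\ref{rem:lin} is exact. By part (iii) with $\mu^2>3\alpha$, a guarantee of the form $\alpha TJ^\star+C$ that holds without a limit on the disturbance size needs $C$ to grow exponentially with $n$.

\section{Conclusion}
One ellipsoidal tube, one test pulse per input and a convex update give robust constraint satisfaction with average cost at most $\sigma^2$. For Lipschitz Jacobians and small centred zonotopic disturbances, they also give a cost within $\pi/2+\delta$ of the known-parameter optimum, up to a polynomial additive constant. The exponents in the polynomial bounds have not been optimized, and the algorithm has not been tested numerically. The factor $\pi/2$ is sharp for affine control laws and, unless $\mathrm P=\mathrm{NP}$, for efficiently computable bounds. It remains open whether an efficient nonlinear controller can achieve a smaller factor without certifying its own cost.

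\end{document}
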